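# An Elementary Proof of the Hardness of Inferring a Union of Halfspaces

Claude

*Autonomous unpublished manuscript*

We consider the problem of covering $n$ positive points by as few halfspaces as possible while avoiding all negative points. Akutsu and Ott showed that neither this problem nor its counterpart for score matrices has a polynomial time $O(n^{1-\epsilon})$-approximation unless $ZPP = NP$. Their proof rests on the inapproximability of graph coloring, and hence on the theory of probabilistically checkable proofs. We give a short direct reduction from Exact Cover which needs only elementary algebra. It is deterministic, so the assumption $P \neq NP$ suffices.

## 1 Introduction

When no single hyperplane separates *positive examples* from *negative examples*, it is natural to use a union of several halfspaces. In Bioinformatics, the same question arises for PSSMs (*Position Specific Score Matrices*). A PSSM $f$ assigns a real number $f_i(a)$ to each position $i$ and letter $a$, and gives a string $s$ the score $f(s) = \sum_i f_i(s[i])$. Akutsu and Ott [1] studied the following two problems. In both, we let $n = |POS|$.

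**Problem 1.**
For finite sets $POS, NEG \subseteq \mathbb{R}^d$, minimize the number of closed halfspaces whose union contains $POS$ and is disjoint from $NEG$.

**Problem 2.** (Mixture of PSSMs)
For sets $POS$ and $NEG$ of strings of length $l$ over an alphabet $\Sigma$, minimize $K$ over all PSSMs $f^1, \ldots, f^K$ and thresholds $\Theta$ such that $\max_k f^k(s) \geq \Theta$ on $POS$ and $\max_k f^k(s) < \Theta$ on $NEG$.

Their main result (Theorem 2 and Corollary 1 in [1]) is that, for every $\epsilon > 0$, a polynomial time $O(n^{1-\epsilon})$-approximation for either problem implies $ZPP = NP$. They reduce from graph coloring and apply the theorem of Feige and Kilian [7]. Gottlieb *et al.* [9] later treated Problem 1, with the labels exchanged, by a similar reduction and Zuckerman's derandomization [14] of that theorem.

These reductions are very short, but they inherit the whole approximation gap from coloring. A complete proof along this route comprises the PCP theorem [3], Håstad's proof systems with small amortized free bit complexity [11], their adaptation to coloring, and an amplification step [7, 14]. Simpler proofs of the PCP theorem [2, 5] address only the first of these steps.

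In this paper, we prove the same bound without any of these steps, assuming only $P \neq NP$. As in [1], binary strings suffice. The only hardness result we use is Karp's theorem [12] that *Exact Cover* is NP-complete: given a 0-1 matrix $A$ with $N$ columns, decide whether $A\boldsymbol{x} = \boldsymbol{1}$ for some $\boldsymbol{x} \in \{0,1\}^N$.

The idea is that one halfspace can enforce a whole system of linear equations. We attach a small integer vector $\boldsymbol{r}$ to each positive example. An exact cover $\boldsymbol{x}$ divides the examples into a few classes according to the value of $\boldsymbol{r} \cdot \boldsymbol{x}$. If there is no exact cover, the equations force the vectors of a class to agree on many linearly independent forms, and so every class is small. Section 2 creates this gap, and Section 3 translates equations into examples.

Several ingredients have precedents. Our equations use the linearization of Sherali and Adams [13]. Guruswami, Ren and Tang [10] showed over finite fields that, without a Boolean solution, such a linearization has only solutions of high rank. Proposition 2(ii) uses a simple form of this principle. Bhattiprolu, Guruswami and Ren [4] combined a rank gap with codes to obtain PCP-free hardness for coding problems. The use of distinct powers and the counting of monomials in Proposition 1 are adapted from the subspace evasive sets of Dvir and Lovett [6].

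## 2 A Gap for Systems of Linear Equations

Fix an integer constant $c \geq 4$, and let $A$ be an instance of Exact Cover with $N \geq c$ columns. Choose a prime $p$ with $N^c + 2 \leq p \leq 2(N^c + 2)$. It exists by Bertrand's postulate and can be found in polynomial time by trial division.

Let $U$ be the set of the $p^c$ univariate polynomials of degree less than $c$ over $\mathbb{F}_p$. For $u \in U$, we define an integer vector $\boldsymbol{r}_u \in \{0, \ldots, p-1\}^N$ by

$$\boldsymbol{r}_u[j] = u(j)^j \bmod p \qquad (j = 1, \ldots, N).$$

**Proposition 1.**
Let $S \subseteq U$. Suppose that there are $c$ linearly independent vectors $\boldsymbol{y} \in \mathbb{R}^N$, for each of which $\boldsymbol{r}_u \cdot \boldsymbol{y}$ is constant over $u \in S$. Then $|S| \leq N^c$.

(Proof)
The integer matrix with rows $\boldsymbol{r}_u - \boldsymbol{r}_v$ $(u, v \in S)$ has rank at most $N - c$. The same holds over $\mathbb{F}_p$, since a vanishing minor also vanishes modulo $p$. By Gaussian elimination, its kernel over $\mathbb{F}_p$ contains vectors $\boldsymbol{b}_1, \ldots, \boldsymbol{b}_c$ whose last nonzero entries equal 1 and lie at distinct positions $j_1, \ldots, j_c$.

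By interpolation, the values $X_k = u(j_k)$ $(k = 1, \ldots, c)$ determine $u$, and each $u(j)$ is a linear form in $X_1, \ldots, X_c$. Since $\boldsymbol{b}_k \cdot \boldsymbol{r}_u$ is constant on $S$ modulo $p$, we have

$$X_k^{j_k} = R_k(X_1, \ldots, X_c) \quad \text{on } S,$$

where $R_k$ is a polynomial over $\mathbb{F}_p$ of total degree less than $j_k$.

Every function $S \to \mathbb{F}_p$ is a polynomial in $X_1, \ldots, X_c$. Replacing a factor $X_k^{j_k}$ of a monomial by $R_k$ lowers its total degree. Hence the $|S|$-dimensional space of these functions is spanned by the monomials in which each $X_k$ has exponent less than $j_k$. There are $j_1 \cdots j_c \leq N^c$ such monomials. □

For subsets $I \subseteq \{1, \ldots, N\}$, we introduce real variables $z_I$ $(|I| \leq c+1)$ and $q_I$ $(|I| \leq c)$. For $u \in U$, let $E_u$ be the following homogeneous system, where $i$ ranges over the rows of $A$ and $|I| \leq c$:

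$$\sum_{j=1}^N A_{ij}\, z_{I \cup \{j\}} = z_I, \qquad \sum_{j=1}^N \boldsymbol{r}_u[j]\, z_{I \cup \{j\}} = q_I.$$

All the systems share the same variables. We call $S \subseteq U$ *consistent* if the systems $E_u$ $(u \in S)$ have a common solution with $z_\emptyset = 1$.

**Proposition 2.**
(i) If $A$ has an exact cover, then $U$ is a union of at most $Np$ consistent sets.
(ii) Otherwise, every consistent set has at most $N^c$ elements.

(Proof)
(i) Let $\boldsymbol{x}$ be an exact cover. Each $\boldsymbol{r}_u \cdot \boldsymbol{x}$ lies in $\{0, \ldots, Np-1\}$. For each $\tau$ in this range, the values $z_I = \prod_{j \in I} \boldsymbol{x}[j]$ and $q_I = \tau z_I$ satisfy $z_\emptyset = 1$ and every $E_u$ with $\boldsymbol{r}_u \cdot \boldsymbol{x} = \tau$.

(ii) Let $S \neq \emptyset$ be consistent, and fix a common solution with $z_\emptyset = 1$. Whenever $|I| \leq c$ and $z_I \neq 0$, define $\boldsymbol{y}_I \in \mathbb{R}^N$ by $\boldsymbol{y}_I[j] = z_{I \cup \{j\}}/z_I$. Then

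$$A\boldsymbol{y}_I = \boldsymbol{1}, \qquad \boldsymbol{y}_I[j] = 1 \ \ (j \in I), \qquad \boldsymbol{r}_u \cdot \boldsymbol{y}_I = q_I/z_I \ \ (u \in S).$$

As there is no exact cover, $\boldsymbol{y}_I[j] \notin \{0,1\}$ for some $j$. For this $j$, we have $j \notin I$ and $z_{I \cup \{j\}} \neq 0$.

Starting from $I_0 = \emptyset$ and repeating this step, we obtain sets $I_k = \{j_1, \ldots, j_k\}$ with $z_{I_k} \neq 0$ and $\boldsymbol{y}_{I_{k-1}}[j_k] \neq 1$ for $k = 1, \ldots, c$. The vector $\boldsymbol{y}_{I_{k-1}} - \boldsymbol{y}_{I_c}$ is zero at $j_1, \ldots, j_{k-1}$ and nonzero at $j_k$. These $c$ vectors are therefore linearly independent, and Proposition 1 applies. □

## 3 Encoding of Equations by Examples

Negative examples impose strict inequalities, so we first replace the equations by inequalities with a tiny tolerance. This is a standard device in linear programming (see, e.g., [8]). For a set $P$ of variables, $z(P)$ denotes their sum, where the empty sum is 0.

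**Proposition 3.**
We can construct in polynomial time systems $T_u$ $(u \in U)$ of inequalities of the form $z(Q) < z(P)$ such that $S \subseteq U$ is consistent if and only if the systems $T_u$ $(u \in S)$ have a common solution.

(Proof)
The coefficients in $E_u$ are integers of absolute value at most $cp$. Introduce $cp$ copies of each variable, equate them to the original in every $E_u$, and write each term as a signed sum of copies. This preserves consistency. Each equation now reads $g = 0$ for a linear form $g$ with coefficients in $\{-1, 0, 1\}$.

Let $D$ be the resulting number of variables, and let $L = D^2$. With new shared variables $t_0, \ldots, t_L$, the system $T_u$ consists of

$$\begin{aligned}
&g < t_0, \quad -g < t_0 && \text{for each equation } g = 0 \text{ of } E_u,\\
&t_0 + \cdots + t_{i-1} < t_i && \text{for } i = 0, \ldots, L,\\
&t_0 + \cdots + t_L < z_\emptyset.
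\end{aligned}$$

Moving negative terms to the right gives the required form. If $S$ is consistent, we extend its solution by $t_i = 2^{i-L-1}$.

Conversely, take a common solution of the $T_u$ $(u \in S)$, where we may assume $S \neq \emptyset$. Then $t_0 > 0$ and the partial sums of the $t_i$ at least double at each step, so $z_\emptyset > 2^L t_0$. Suppose that $S$ is not consistent. By homogeneity, the form $z_\emptyset$ vanishes on all common solutions of the $E_u$ $(u \in S)$. It can therefore be written as $\sum_{i=1}^k \lambda_i g_i$ with $k \leq D$ linearly independent forms $g_i$ from these systems. Cramer's rule, applied to a nonsingular $k \times k$ submatrix, gives $|\lambda_i| \leq D!$. Evaluating at our solution yields $z_\emptyset \leq D \cdot D! \cdot t_0 \leq 2^L t_0$, a contradiction. □

Let $V$ consist of the variables of the $T_u$ and one *spare* variable which occurs in no inequality. We use binary strings whose positions are the elements of $U \times V$, and identify a string with the set of positions holding a 1. Writing $P_u = \{u\} \times P$ for $P \subseteq V$, we define

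$$\begin{aligned}
POS &= \{\, V_u \mid u \in U \,\},\\
NEG &= \{\emptyset\} \cup \{\, V_u \cup (V - P)_v \cup Q_w \mid u, v, w \in U \text{ are distinct},\ z(Q) < z(P) \text{ is in } T_u \,\}.
\end{aligned}$$

Given real weights $a$ on the positions, let $a(s)$ be the total weight of a set $s$. We call $a$ a *test* if $a(s) < 1$ for all $s \in NEG$. It *accepts* $s$ if $a(s) \geq 1$.

Every $V_u$ is accepted by some test: use weight $1/|V|$ on $V_u$ and $-1$ elsewhere. This is a test because each nonempty negative example meets at least two of the blocks $V_v$.

Part (ii) of the next proposition extends the argument of [1], which also uses the zero string and adds the scores of two negative examples.

**Proposition 4.**
(i) If $S$ is consistent, some test accepts all $V_u$ with $u \in S$.
(ii) If a test accepts all $V_u$ with $u \in S$, then $S - \{v, w\}$ is consistent for any distinct $v, w \in S$.

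(Proof)
(i) Take a common solution of the $T_u$ $(u \in S)$. Scale it so that $z(P) - z(Q) > 1$ in all their inequalities, and set the spare variable so that $z(V) = 1$. Use these values as the weights on each $V_u$ with $u \in S$, so that $a(V_u) = 1$. Give all other positions a weight so negative that any set containing one of them has negative total weight.

If the negative example $V_u \cup (V-P)_v \cup Q_w$ contains no such position, then $u \in S$, and its weight is $2 - z(P) + z(Q) < 1$. Thus $a$ is a test.

(ii) Let $u \in S - \{v, w\}$, and let $z(Q) < z(P)$ be an inequality of $T_u$. The corresponding negative example gives

$$1 > a(V_u) + a(V_v) - a(P_v) + a(Q_w) \geq 2 - a(P_v) + a(Q_w).$$

Hence $a(Q_w) < a(P_v)$. Exchanging $v$ and $w$ gives $a(Q_v) < a(P_w)$. By adding the two, we see that the inequality holds when each variable $\xi$ is given the value $a(v, \xi) + a(w, \xi)$. This assignment does not depend on $u$, so Proposition 3 completes the proof. □

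## 4 Hardness Results

**Theorem 1.**
For every $\epsilon > 0$, it is NP-hard to approximate Problem 2 within a factor of $O(n^{1-\epsilon})$, even for $\Sigma = \{0, 1\}$.

(Proof)
Fix $c \geq 4$ with $c > 3/\epsilon$. The sets $POS$ and $NEG$ are constructed from $A$ in polynomial time, and $n = p^c$.

A test is a PSSM with $f_i(0) = 0$ and threshold 1. Conversely, a PSSM $f$ which rejects $NEG$ at threshold $\Theta$ has $f(0^l) < \Theta$, and it accepts the same strings as the test with weights

$$a(i) = \frac{f_i(1) - f_i(0)}{\Theta - f(0^l)}.$$

So the optimum $OPT$ is the least number of tests which together accept $POS$. Propositions 2 and 4 give the following:

- If $A$ has an exact cover, then $OPT \leq Np \leq p^2$.
- Otherwise, each test accepts at most $N^c + 2 \leq p$ positive examples, and so $OPT \geq p^{c-1}$.

The ratio of these bounds is $p^{c-3} = n^{1-3/c}$. For any constant $C$, it exceeds $Cn^{1-\epsilon}$ once $N$ is sufficiently large. A $Cn^{1-\epsilon}$-approximation therefore decides Exact Cover, where instances with bounded $N$ are solved by exhaustive search. □

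**Corollary 1.**
For every $\epsilon > 0$, it is NP-hard to approximate Problem 1 within a factor of $O(n^{1-\epsilon})$, even for points in $\{0,1\}^d$.

(Proof)
Regard the same strings as points. Since the origin is negative, a closed halfspace avoiding $NEG$ can be written as $\boldsymbol{a} \cdot \boldsymbol{s} \geq 1$. These halfspaces are exactly the nonzero tests, so the optimum is unchanged. □

Since $P = NP$ implies $ZPP = NP$, Theorem 2 and Corollary 1 of [1] follow. It should be noted that our instances are much larger than the ones which [1] builds from a given graph, and that the proof yields no hardness result for graph coloring itself.
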